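# Root-$t$ and Efficient Online Covariance Matrix Estimation in Sketched Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with online sketched Newton methods requires an estimate of a limiting covariance matrix that depends on both the data and the randomized solver. The best known error bound, due to Kuang, Anitescu and Na, is never faster than $t^{-1/4}$ after $t$ samples, and it degrades with adaptive stepsizes. We construct a fully online, batch-free estimator with the same order of cost per step and no $d\times d$ factorization. Under the same assumptions, its error is $O(t^{-\beta/2})$ for stepsizes of order $t^{-\beta}$, and $O(t^{-1/2})$ if each sample is evaluated at one additional point. For smoother nondegenerate problems, a balancing rule for the sample weights gives the rate $t^{-1/2}$ with no additional evaluation. If the number of solver calls per step grows, however slowly, the estimator also attains the local asymptotic minimax constant. A lower bound shows that our smoothness threshold for the rate $t^{-1/2}$ is sharp. All results cover both the last and the averaged iterate.

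## 1 Introduction

This paper concerns statistical inference for the minimizer $x^\star$ of a strongly convex stochastic program
$$\min_{x\in\mathbb R^d}\;F(x)=\mathbb E_{\mathcal P}[f(x;\xi)],\tag{1}$$
when the samples $\xi_0,\xi_1,\dots$ arrive one at a time and are discarded after use.

For stochastic gradient descent (SGD) with stepsizes of order $t^{-\beta}$, the averaged iterate is asymptotically normal (Polyak and Juditsky, 1992). Its covariance can be estimated by plug-in or batch-means methods (Chen et al., 2020; Zhu et al., 2023), and Wei et al. (2026) improved the latter by bias reduction. Estimators that see only the SGD trajectory cannot beat the rate $t^{-(1-\beta)/2}$ (Ni and Huo, 2026; see also Belomestny et al., 2026).

Online sketched Newton methods precondition each gradient by an averaged Hessian, and solve the resulting linear system with a fixed number of randomized projections. Na and Mahoney (2025) proved that the last iterate is asymptotically normal. The limiting covariance $\Xi^\star$ solves a Lyapunov equation involving the sketching distribution. Their plug-in estimator omits the sketching terms and is generally inconsistent.

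Kuang et al. (2025) gave the first consistent estimator, a weighted sample covariance $\hat\Xi^{\rm sc}_t$ of the iterates. Let the stepsize lie in $[\beta_t,\beta_t+\chi_t]$, where $\beta_t\asymp t^{-\beta}$, $\chi_t\asymp t^{-\chi}$, $0<\beta<1$ and $\chi>1.5\beta$. Their main theorem states that
$$\mathbb E\|\hat\Xi^{\rm sc}_t-\Xi^\star\|\lesssim\sqrt{\beta_t}+\frac1{\sqrt{t\beta_t}}+\frac{\chi_t}{\beta_t^{1.5}}.\tag{2}$$
This bound is at best $t^{-1/4}$, and its exponent vanishes as $\beta\uparrow1$ or $\chi\downarrow1.5\beta$. They left open both lower bounds and covariance estimation for the averaged sketched iterate.

Later work has broadened the class of algorithms. Wang et al. (2026a) obtained the rate $1/\sqrt{t\beta_t}$ for accelerated solvers. Du et al. (2025, 2026) treated the averaged iterate by random scaling, which avoids covariance estimation. Wang et al. (2026b) reduced the limiting covariance itself by gradient averaging. To our knowledge, (2) remains the best rate for estimating $\Xi^\star$.

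We improve (2) without changing the Newton method. Each result below holds for both the last and the averaged iterate.

**(a)** Under the assumptions of (2), we remove its second and third terms. The estimator is *passive*: it uses only gradients and Hessians that the method has already computed. With one more gradient and Hessian evaluation per sample, the error is $O(t^{-1/2})$ under the same assumptions.

**(b)** Suppose the mean Hessian and the gradient second moment have smoothness $1+\nu$ at $x^\star$, and the gradient noise is nondegenerate. Then the passive estimator has error $O(t^{-1/2}+\beta_t^{(1+\nu)/2})$ for every $\chi>1.5\beta$. For $\nu=1$ this is $O(t^{-1/2})$ for all $\beta\in[1/2,1)$.

**(c)** If $(1+\nu)\beta>1$ and the number of solver calls per step diverges, the passive estimator is asymptotically normal and semiparametrically efficient. Its limiting risk equals the local asymptotic minimax bound over all estimators, including offline ones.

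**(d)** If $(1+\nu)\beta<1$, no passive estimator attains $t^{-1/2}$. Hence that rate requires either the extra evaluation in (a) or extra smoothness as in (b).

| Estimator | Assumptions | Passive | Expected error |
|---|---|---|---|
| Kuang et al. (2025) | those of (2) | yes | $\sqrt{\beta_t}+(t\beta_t)^{-1/2}+\chi_t\beta_t^{-1.5}$ |
| Theorem 4.2(a) | same | yes | $\sqrt{\beta_t}$ |
| Theorem 4.3 | same | no | $t^{-1/2}$ |
| Theorem 4.2(b) | also Assumption 3.4 | yes | $t^{-1/2}+\beta_t^{(1+\nu)/2}$ |

*Table 1: Consistent covariance estimators for sketched Newton methods. Each needs $O(d^2)$ memory, and $O(d^2)$ operations plus $O(1)$ solver calls per step.*

The main new ingredient is an online reweighting that makes the weighted sum of the observed gradients $o(\sqrt t)$. Reweighting to enforce an estimating equation is the idea behind calibration and empirical likelihood (Deville and Särndal, 1992; Qin and Lawless, 1994). Our sign rule is in the spirit of Blackwell (1956) and of Efron's (1971) biased coin. We then solve the Lyapunov equation with random probe vectors. Such probes go back to Hutchinson (1989), and Godichon-Baggioni et al. (2024) used them in a Robbins–Monro recursion for the inverse Hessian.

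**Structure of the paper:** Section 2 reviews the method, and Section 3 states the assumptions and the target matrices. Section 4 presents the estimator with its upper and lower bounds. Section 5 concludes. Proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a pair of matrices, and $\|\cdot\|$ for the spectral norm. We set $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $\operatorname{sym}(M)=(M+M^T)/2$. Matrix products have the largest index on the left. The dimension $d$ is fixed. The constants $C,c>0$ do not depend on $t$ and may change between lines, and $a_t\lesssim b_t$ means $a_t\le Cb_t$ for large $t$.

## 2 Online Sketched Newton Method

Let $B\succ0$, and let $\mathbf S=(S_1,\dots,S_\tau)$ be independent copies of a sketching matrix $S$. The sketch-and-project solver (Gower and Richtárik, 2015) for $Bv=g$ starts from $v_0=0$ and iterates
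$$v_j=v_{j-1}-BS_j(S_j^TB^2S_j)^\dagger S_j^T(Bv_{j-1}-g),\qquad j=1,\dots,\tau.$$
Let $\Pi(B,S)=BS(S^TB^2S)^\dagger S^TB$ be the orthogonal projection onto the range of $BS$. Step $j$ multiplies the error by $I-\Pi(B,S_j)$. Hence $v_\tau=K(B,\mathbf S)g$, where
$$K(B,\mathbf S)=\Big\{I-\prod_{j=1}^\tau\big(I-\Pi(B,S_j)\big)\Big\}B^{-1}.\tag{3}$$
A *solver call* applies $K(B,\mathbf S)$ to one vector. The matrix itself is never formed. With coordinate sketches and $\tau=O(d)$, a call costs $O(d^2)$.

The method starts from a deterministic $x_0$ and $B_0=I$. At step $t$ it draws $\xi_t$ and $\mathbf S_t$, computes $\bar g_t=\nabla f(x_t;\xi_t)$ and $\bar H_t=\nabla^2f(x_t;\xi_t)$, and sets
$$x_{t+1}=x_t-\bar\alpha_tK(B_t,\mathbf S_t)\bar g_t,\qquad B_{t+1}=\frac1{t+1}\sum_{i=0}^t\bar H_i.\tag{4}$$
The stepsize may depend on the current draws, subject to
$$\beta_t\le\bar\alpha_t\le\beta_t+\chi_t,\qquad\beta_t=\frac{c_\beta}{(t+1)^{\beta}},\qquad\chi_t=\frac{c_\chi}{(t+1)^{\chi}}.$$
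The averaged iterate is $\bar x_t=t^{-1}\sum_{i=1}^tx_i$, with $\bar x_0=x_0$.

Let $\mathcal F_t$ contain all randomness up to and including step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The sample, the sketches and the auxiliary draws of step $t$ are mutually independent, and independent of $\mathcal F_{t-1}$.

## 3 Assumptions and Asymptotic Normality

### 3.1 Assumptions

Fix $0<\gamma_H<\Upsilon_H$ and let $\mathcal B=\{B=B^T:\gamma_HI\preceq B\preceq\Upsilon_HI\}$.

**Assumption 3.1.** Each $f(\cdot;\xi)$ is twice continuously differentiable, with $\nabla^2f(x;\xi)\in\mathcal B$ for all $x$. The Hessian $\nabla^2F$ is Lipschitz, and $\mathbb E|\nabla f(x^\star;\xi)|^4<\infty$.

**Assumption 3.2.** For some $\gamma_S\in(0,1]$ and all $t\ge0$, $\mathbb E_t[\Pi(B_t,S)]\succeq\gamma_SI$. Moreover, $(1-\gamma_S)^\tau\le\gamma_H/(4\Upsilon_H)$.

**Assumption 3.3.** The stepsize parameters satisfy $\beta\in(0,1)$, $\chi>1.5\beta$ and $c_\beta,c_\chi>0$.

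These three assumptions are implied by those of (2). Given the Hessian bound, the fourth moment at $x^\star$ follows from the noise growth condition of Kuang et al. (2025) at $t=0$. We do not need their moment condition on $\|S\|\|S^\dagger\|$.

Some results use one more assumption. Define
$$T(x;\xi)=\big(\nabla^2f(x;\xi),\;\nabla f(x;\xi)\nabla f(x;\xi)^T\big),\qquad\theta(x)=\mathbb E\,T(x;\xi),\qquad\theta^\star=\theta(x^\star)=(B^\star,\Sigma^\star).$$

**Assumption 3.4 (with index $\nu\in(0,1]$).** We have $\Sigma^\star\succ0$, and there is a linear map $J$ such that
$$|\theta(x)-\theta^\star-J(x-x^\star)|\le C|x-x^\star|^{1+\nu}\qquad\text{for }|x-x^\star|\le1.\tag{5}$$

By Taylor expansion, (5) holds with $\nu=1$ if $\nabla^3F$ is Lipschitz and $\nabla^2f(\cdot;\xi)$ has a square-integrable Lipschitz constant. Ridge-penalized linear and logistic regression with bounded covariates are examples. The estimator does not need to know $\nu$ or $J$.

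### 3.2 The limiting covariance matrices

For $B\succ0$ and symmetric $\Sigma$, define the following expectations over $\mathbf S$:
$$A(B)=\mathbb E[K(B,\mathbf S)]B,\qquad\Lambda(B,\Sigma)=\mathbb E[K(B,\mathbf S)\,\Sigma\,K(B,\mathbf S)^T].$$
The matrix $A(B)$ is symmetric positive definite (Lemma A.2). On symmetric matrices, define
$$\mathcal L^{\rm last}_BX=A(B)X+XA(B),\qquad\mathcal L^{\rm ave}_BX=A(B)XA(B).$$
For either operator, set
$$\Psi(B,\Sigma)=\mathcal L_B^{-1}\Lambda(B,\Sigma),\qquad\Xi^\star=\Psi(\theta^\star).\tag{6}$$
The two resulting matrices are the covariances in
$$\bar\alpha_t^{-1/2}(x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star_{\rm last}),\qquad\sqrt t\,(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star_{\rm ave}).\tag{7}$$
Conditions for the first limit are given by Na and Mahoney (2025) and Kuang et al. (2025), and for the second by Du et al. (2025, 2026). The target in (2) is $\Xi^\star_{\rm last}$.

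Our proofs use only the definition (6). From now on, $\mathcal L_B$, $\Psi$ and $\Xi^\star$ refer to either case.

## 4 Online Covariance Matrix Estimation

### 4.1 Balanced covariance estimator

The estimator has two parts. The first estimates $\theta^\star$, and the second evaluates $\Psi$ at that estimate.

**Balanced averages.** Set
$$W_t=\sum_{i<t}w_i,\qquad G_t=\sum_{i<t}w_i\bar g_i,\qquad\hat\theta_t=(\hat B_t,\hat\Sigma_t)=\frac1{W_t}\sum_{i<t}w_i\,(\bar H_i,\;\bar g_i\bar g_i^T).\tag{8}$$
The weights are
$$w_t=1-\varepsilon_t\operatorname{sign}(G_t^Tu_t),\qquad u_t=B_t(x_t-\bar x_t),\qquad\varepsilon_t=\frac1{\log(t+8)},\tag{9}$$
with $\operatorname{sign}(0)=0$. Thus $w_t$ is $\mathcal F_{t-1}$-measurable and lies in $[1/2,3/2]$. The vector $u_t$ predicts $\nabla F(x_t)$. A sample gets slightly less weight when its gradient is predicted to lengthen $G_t$, and slightly more when it is predicted to shorten it.

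To see why this helps, suppose Assumption 3.4 holds and define
$$m(x;\xi)=T(x;\xi)-\theta^\star-J(B^\star)^{-1}\nabla f(x;\xi).$$
We have the exact identity
$$W_t(\hat\theta_t-\theta^\star)=\sum_{i<t}w_i\,m(x_i;\xi_i)+J(B^\star)^{-1}G_t.\tag{10}$$
The mean of $m(x;\xi)$ has no linear term in $x-x^\star$. The whole first-order effect of evaluating at $x_i$ instead of $x^\star$ is therefore carried by $G_t$. This includes the sketching noise in the iterates and the bias from adaptive stepsizes. Keeping $G_t$ small removes both, without estimating the tensor $J$, which has order $d^3$ entries.

**Probing the matrix equation.** A *probe* at step $t$ draws $v$ uniformly from $\{\pm1\}^d$, together with fresh independent sketches $\mathbf S$ and $\mathbf S'$. With $K=K(\hat B_t,\mathbf S)$ and $K'=K(\hat B_t,\mathbf S')$, it returns
$$Q=\begin{cases}\operatorname{sym}\big[(K\hat\Sigma_tv)(Kv)^T-2(K\hat B_t\hat\Xi_tv)v^T\big]&\text{for the last iterate},\\[2pt]\operatorname{sym}\big[(K\hat\Sigma_tv)(Kv)^T-(K\hat B_t\hat\Xi_tv)(K'\hat B_tv)^T\big]&\text{for the averaged iterate}.\end{cases}\tag{11}$$
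Since $\mathbb E[vv^T]=I$, in both cases $\mathbb E_tQ=\Lambda(\hat\theta_t)-\mathcal L_{\hat B_t}\hat\Xi_t$.

Fix positive integers $k_t=o(t)$; the default is $k_t=1$. We average $k_t^2$ independent probes and update
$$\hat\Xi_{t+1}=\hat\Xi_t+\frac{\eta_t}{k_t^2}\sum_{j=1}^{k_t^2}Q_{t,j},\qquad\eta_t=\frac{2k_t}{t+d},\qquad\hat\Xi_1=0.\tag{12}$$

**Algorithm 1 (Balanced covariance estimator).** Initialize $W_0,G_0,\hat\theta_0,\hat\Xi_1$ at zero. For $t=0,1,2,\dots$:

1. If $t\ge1$, compute $\hat\Xi_{t+1}$ by (12).
2. Compute $w_t$ by (9), and run step (4) of the Newton method.
3. Set $W_{t+1}=W_t+w_t$ and $G_{t+1}=G_t+w_t\bar g_t$.
4. Set $\hat\theta_{t+1}=\hat\theta_t+(w_t/W_{t+1})\{(\bar H_t,\bar g_t\bar g_t^T)-\hat\theta_t\}$.

A probe uses three solver calls (four for the averaged iterate) and $O(d^2)$ further operations. With $k_t=1$, the algorithm costs a constant multiple of the Newton method itself and has no tuning parameter.

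### 4.2 Convergence rate of the estimator

The key lemma shows that the weights balance the gradients.

**Lemma 4.1 (Balance).** Suppose Assumptions 3.1–3.3 hold and $\Sigma^\star\succ0$. Then
$$\mathbb E|G_t|\lesssim t\beta_t+t^{(2+\beta)/6}\log^2t.$$
In particular, $\mathbb E|G_t|=o(\sqrt t)$ when $\beta>1/2$.

The condition $\chi>1.5\beta$ enters as follows. The weights give $G_t$ a restoring drift of order $\varepsilon_t\sqrt{\beta_t}$, which must dominate the stepsize bias $\chi_t/\beta_t$.

Under Assumption 3.4, define the influence function
$$\psi(\xi)=D\Psi(\theta^\star)\,m(x^\star;\xi),$$
where $D\Psi$ is the derivative of $\Psi$. It is centered and square integrable. Let $Z$ be a centered Gaussian symmetric matrix with the same covariance as $\psi(\xi)$.

**Theorem 4.2.** Suppose Assumptions 3.1–3.3 hold, and let $\hat\Xi_t$ be given by Algorithm 1.

**(a)** We have $\mathbb E\|\hat\Xi_t-\Xi^\star\|\lesssim\sqrt{\beta_t}$.

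**(b)** If Assumption 3.4 also holds, then
$$\mathbb E\|\hat\Xi_t-\Xi^\star\|\lesssim\frac1{\sqrt t}+\beta_t^{(1+\nu)/2}.$$

**(c)** If, in addition, $(1+\nu)\beta>1$ and $k_t\to\infty$, then
$$\mathbb E\Big\|\hat\Xi_t-\Xi^\star-\frac1t\sum_{i<t}\psi(\xi_i)\Big\|=o(t^{-1/2}).$$
Consequently, $\sqrt t(\hat\Xi_t-\Xi^\star)\xrightarrow{d}Z$ and $\sqrt t\,\mathbb E\|\hat\Xi_t-\Xi^\star\|\to\mathbb E\|Z\|$.

Bounds (a) and (b) are uniform over problems that share the algorithm's settings and the constants in the assumptions. These constants include an upper bound on $|x_0-x^\star|$ and, for (b), a lower bound on $\Sigma^\star$.

If each sample can be evaluated at a second point, the rate $t^{-1/2}$ needs no further assumption.

**Theorem 4.3.** Suppose Assumptions 3.1–3.3 hold. Let $y_0=x_0$, and run (12) with (8) replaced by
$$\hat\theta_t=\frac1t\sum_{i<t}T(y_i;\xi_i),\qquad y_{t+1}=y_t-\frac{\nabla f(y_t;\xi_t)}{\gamma_H(t+1)}.$$
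Then $\mathbb E\|\hat\Xi_t-\Xi^\star\|\lesssim t^{-1/2}$.

If $\Sigma^\star\succ0$, then $\Lambda(\theta^\star)\succ0$ (Appendix B.1), and so $\Xi^\star\succ0$. Slutsky's lemma then gives the following.

**Corollary 4.4.** Suppose Assumptions 3.1–3.3 hold and $\Sigma^\star\succ0$. Fix $v\neq0$ and $q\in(0,1)$, and let $z_{1-q/2}$ be the standard normal quantile. Whenever the corresponding limit in (7) holds, each of the intervals
$$v^Tx_t\pm z_{1-q/2}\sqrt{\bar\alpha_t\,(v^T\hat\Xi^{\rm last}_tv)_+},\qquad v^T\bar x_t\pm z_{1-q/2}\sqrt{(v^T\hat\Xi^{\rm ave}_tv)_+/t}$$
covers $v^Tx^\star$ with probability tending to $1-q$.

### 4.3 Lower bounds

The first bound applies to all estimators. Fix $f$ and the solver, and regard $\Xi^\star$ as a functional of $\mathcal P$. For a bounded function $\kappa$ with $\mathbb E\kappa(\xi)=0$, let $d\mathcal P_{t,\kappa}=(1+\kappa/\sqrt t)\,d\mathcal P$.

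**Theorem 4.5 (Efficiency bound).** Suppose Assumptions 3.1, 3.2 and 3.4 hold. Every sequence of possibly randomized estimators $\tilde\Xi_t$ based on $\xi_0,\dots,\xi_{t-1}$ satisfies
$$\sup_{\mathcal K}\;\liminf_{t\to\infty}\;\max_{\kappa\in\mathcal K}\;\sqrt t\;\mathbb E_{\mathcal P_{t,\kappa}}\|\tilde\Xi_t-\Xi^\star(\mathcal P_{t,\kappa})\|\ge\mathbb E\|Z\|,$$
where $\mathcal K$ ranges over finite sets of such functions. For $f(x;\xi)=|x-\xi|^2/2$ and $\mathcal P=\mathcal N(0,I)$, the right side is positive.

In this example the perturbed problems also satisfy the assumptions, with common constants. Thus the rate in Theorem 4.3 is minimax optimal, and Theorem 4.2(c) attains the constant in the lower bound.

The second bound concerns *passive* estimators, meaning functions of $\{x_i,\bar g_i,\bar H_i,\mathbf S_i\}_{i<t}$ and of independent randomness. Algorithm 1 and the estimator in (2) are both passive.

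**Theorem 4.6 (Passive lower bound).** Fix $d\ge1$, $\beta\in(0,1)$ and $\nu\in[0,1]$. Take $\bar\alpha_t=\beta_t$ and $(\gamma_H,\Upsilon_H)=(1/2,2)$. Fix any sketching law with $\mathbb E\,\Pi(B,S)\succeq\gamma_SI$ on $\mathcal B$, and any $\tau$ as in Assumption 3.2.

For every large $t$ there are two problems satisfying Assumptions 3.1–3.3, and Assumption 3.4 if $\nu>0$, with constants independent of $t$, such that every passive estimator has
$$\mathbb E\|\tilde\Xi_t-\Xi^\star\|\ge c\,t^{-p_d},\qquad p_d=\frac{(1+\nu)(2+\beta d)}{2(2+2\nu+d)},$$
on at least one of them.

We have $p_d<1/2$ exactly when $(1+\nu)\beta<1$. Together with Theorem 4.2, this shows that in every dimension **the rate $t^{-1/2}$ is passively attainable if and only if $(1+\nu)\beta\ge1$.**

Moreover, $p_d\to(1+\nu)\beta/2$ as $d\to\infty$. Hence the exponents in Theorem 4.2(a) and (b) are the best that a passive estimator can achieve in all dimensions.

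### 4.4 Comparison and generalization of existing studies

**• Weighted sample covariance.** Theorem 4.2(a) is never weaker than (2). It is polynomially faster when $\beta>1/2$ or $\chi<2\beta$. For example, at $\beta=3/4$ the bound (2) is at best $t^{-1/8}$. Our bounds are $t^{-3/8}$ under the same assumptions, and $t^{-1/2}$ with either $\nu\ge1/3$ or a second evaluation point.

The estimator in (2) does retain two advantages. It needs only the iterates, and it is positive semidefinite for every $t$. Ours also reads the gradients and Hessians. When $\Sigma^\star\succ0$, it is positive definite with probability tending to one.

**• Plug-in estimator.** The error bound of Na and Mahoney (2025) contains a term of order $(1-\gamma_S)^\tau$ that does not vanish with $t$. The probes (11) sample the sketching terms directly. This removes the bias and avoids inverting the Hessian.

**• Accelerated solvers.** The proofs of Theorems 4.2 and 4.3 use the solver only through its linearity and Lemma A.2. Consider the accelerated solver of Wang et al. (2026a) with fixed acceleration parameters. There $K(B,\mathbf S)B$ is a polynomial in the projections, with each sketch appearing at most once per monomial. Hence $A(B)$ is a polynomial in $\mathbb E\,\Pi(B,S)$ and is symmetric. Both theorems therefore hold for that solver, provided $\|I-A(B)\|\le\gamma_H/(4\Upsilon_H)$ on $\mathcal B$.

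## 5 Conclusion and Future Work

The limiting covariances of the last and averaged sketched Newton iterates can be estimated online at the parametric rate, at a constant multiple of the method's own cost. For smooth nondegenerate problems, balancing the observed gradients achieves this without new evaluations, and slowly increasing the number of probes gives the optimal constant.

Several questions remain. Below the threshold $(1+\nu)\beta=1$, our passive upper and lower bounds match only as $d\to\infty$, and the exact rate for fixed $d$ is open. We have not tracked how the constants depend on $d$, nor treated $\beta=1$ or constraints. The results are asymptotic, and finite-sample behavior has yet to be studied numerically.

## Appendix A: Preparation Lemmas

Throughout, write
$$e_t=x_t-x^\star,\quad K_t=K(B_t,\mathbf S_t),\quad\Delta_t=-K_t\bar g_t,\quad A^\star=A(B^\star),\quad\mathcal L^\star=\mathcal L_{B^\star}.$$
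For deterministic $x$ and $e=x-x^\star$, Assumption 3.1 gives
$$|\nabla f(x;\xi)-\nabla f(x^\star;\xi)|\le\Upsilon_H|e|,\qquad|\nabla^2F(x)-B^\star|\le C|e|,\qquad|\nabla F(x)-B^\star e|\le C|e|^2.\tag{A.1}$$
Consequently,
$$\big\|(\nabla f\nabla f^T)(x;\xi)-(\nabla f\nabla f^T)(x^\star;\xi)\big\|_2+|\theta(x)-\theta^\star|\le C(|e|+|e|^2).\tag{A.2}$$
For martingale differences we use Burkholder's inequality in the form $\|\sum_iM_i\|_4^2\le C\sum_i\|M_i\|_4^2$.

The first lemma is a version of Chung's (1954) lemma.

**Lemma A.1.** Let $0<a_t\to0$, $\mu>0$ and $p\ge0$.

(a) Suppose $\liminf\mu ta_t>p$, and $0\le v_{t+1}\le(1-\mu a_t)v_t+a_tc_t$ for large $t$. If $c_t=O(t^{-p})$, then $v_t=O(t^{-p})$.

(b) Suppose $\liminf\mu ta_t>2p$ and $q\in[1,2]$. Let $D_t\in L^q$ satisfy
$$D_{t+1}=(I-a_t\mathcal L)D_t+a_tR_t+M_t,$$
where $\mathcal L\succeq\mu I$ is a deterministic self-adjoint operator and the $M_t$ are martingale differences. If $\|R_t\|_q+a_t^{-1/2}\|M_t\|_2=O(t^{-p})$, then $\|D_t\|_q=O(t^{-p})$.

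Both statements remain true with $o$ in place of $O$.

*Proof.* (a) Put $\tilde v_t=t^pv_t$. Since $(1+1/t)^p=1+p/t+O(t^{-2})$, there is $\mu'>0$ such that, for large $t$,
$$\tilde v_{t+1}\le(1-\mu'a_t)\tilde v_t+2a_tt^p|c_t|.$$
If $2t^p|c_t|\le\mu'b$ from some time on, then $(\tilde v_{t+1}-b)_+\le(1-\mu'a_t)(\tilde v_t-b)_+$ from that time on. As $\sum a_t=\infty$, both versions follow.

(b) Fix a large starting time and split $D=D'+D''$. Here $D''$ starts at zero and is driven only by $M$. Then
$$\|D'_{t+1}\|_q\le(1-\mu a_t)\|D'_t\|_q+a_t\|R_t\|_q,\qquad\|D''_{t+1}\|_2^2\le(1-\mu a_t)\|D''_t\|_2^2+\|M_t\|_2^2.$$
Apply (a) with exponents $p$ and $2p$. ∎

**Lemma A.2.** The map $B\mapsto K(B,\mathbf S)$ and its first two derivatives are bounded on $\mathcal B$, uniformly in $\mathbf S$. Under Assumption 3.2, $A(B)$ is symmetric positive definite, $A(B)\succeq cI$ on $\mathcal B$, and $\|I-A(B_t)\|\le\gamma_H/(4\Upsilon_H)$.

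*Proof.* If $S=0$, then $\Pi(B,S)=0$. Otherwise, let the columns of $U$ be an orthonormal basis of the range of $S$. Then
$$\Pi(B,S)=BU(U^TB^2U)^{-1}U^TB,\qquad U^TB^2U\succeq\gamma_H^2I\quad\text{on }\mathcal B.$$
So the derivatives of $\Pi$ in $B$ are bounded uniformly in $S$. By (3), so are those of $K$.

Independence of the sketches gives $A(B)=I-(I-\mathbb E\,\Pi(B,S))^\tau$. This proves symmetry and the bound at $B_t$.

Suppose $v^T\mathbb E[\Pi(B,S)]v=0$. Then $S^TBv=0$ almost surely, so $\Pi(I,S)Bv=0$ almost surely. Assumption 3.2 at $t=0$ forces $v=0$. Hence $A(B)\succ0$, uniformly on the compact set $\mathcal B$. ∎

**Lemma A.3.** Suppose Assumption 3.1 holds. Let $y_i\in L^4$ and $w_i\in[1/2,3/2]$ be $\mathcal F_{i-1}$-measurable, with $\|y_i-x^\star\|_4\lesssim i^{-p}$ for some $p\in(0,1/2]$. Then the average $\hat\theta_t=\sum_{i<t}w_iT(y_i;\xi_i)/\sum_{i<t}w_i$ satisfies
$$\hat B_t\in\mathcal B,\qquad\|\hat B_t-B^\star\|_4+\|\hat\theta_t-\theta^\star\|_2\lesssim t^{-p}.\tag{A.3}$$

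*Proof.* The set $\mathcal B$ is convex, and the denominator is at least $t/2$. Split
$$w_i\{T(y_i;\xi_i)-\theta^\star\}=w_i\{T(y_i;\xi_i)-\theta(y_i)\}+w_i\{\theta(y_i)-\theta^\star\}.$$
The first terms are martingale differences. They are bounded in $L^2$, and their Hessian components are uniformly bounded. They contribute $O(t^{-1/2})$ to both norms.

By (A.1) and (A.2), the second terms are $O(i^{-p})$ in $L^2$, and their Hessian components are $O(i^{-p})$ in $L^4$. They contribute $O(t^{-p})$. ∎

The moment bounds in the next lemma are due to Kuang et al. (2025). We include a short proof under our assumptions.

**Lemma A.4.** Under Assumptions 3.1–3.3, $\|e_t\|_4+\|B_t-B^\star\|_4\lesssim\sqrt{\beta_t}$. Moreover, $\|I-A^\star\|\le1/4$ and $\mathcal L^\star\succeq\frac9{16}I$.

*Proof.* Let $V_t=F(x_t)-F(x^\star)$, which is comparable to both $|e_t|^2$ and $|\nabla F(x_t)|^2$. For $t\ge1$, Lemma A.2 gives $\mathbb E_t|\Delta_t|^4\le C(1+V_t^2)$ and
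$$\nabla F(x_t)^T\mathbb E_t\Delta_t=-\nabla F(x_t)^TA(B_t)B_t^{-1}\nabla F(x_t)\le-\frac3{4\Upsilon_H}|\nabla F(x_t)|^2.$$
Smoothness gives
$$0\le V_{t+1}\le V_t+\beta_t\nabla F(x_t)^T\Delta_t+\chi_t|\nabla F(x_t)||\Delta_t|+C\beta_t^2|\Delta_t|^2.$$
Squaring and taking conditional expectations yields, for large $t$,
$$\mathbb E_tV_{t+1}^2\le(1-c\beta_t)V_t^2+C\big(\chi_tV_t^{3/2}+\beta_t^2V_t+\beta_t^4\big)\le(1-c\beta_t/2)V_t^2+C\beta_t^3.$$
The last step uses Young's inequality and $\chi_t^4/\beta_t^3\lesssim\beta_t^3$. Lemma A.1(a) gives $\mathbb EV_t^2\lesssim\beta_t^2$. Lemma A.3 with unit weights then gives the bound on $B_t$.

Since $B_t\to B^\star$ in probability, Lemma A.2 and continuity give $\|I-A^\star\|\le1/4$. The operator $\mathcal L_B$ is self-adjoint, and its eigenvalues are the pairwise sums, or the pairwise products, of those of $A(B)$. This proves the last claim. ∎

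## Appendix B: Proofs of Section 4.2

### B.1 Linearization of the iterates

Decreasing $\chi$ only enlarges the class of admissible stepsizes, and Algorithm 1 does not use $\chi$. We may therefore assume $1.5\beta<\chi<1+\beta$. Set
$$\delta_t=\beta_t+t^{-1/2},\qquad\ell_t=\lceil\beta_t^{-1}\log t\rceil=o(t).$$
The next lemma approximates both $\nabla F(x_t)$ and its prediction $u_t$ by a vector that depends only on the last $\ell_t$ draws.

**Lemma B.1.** Under the conditions of Lemma 4.1, for all large $t$ there are a random variable $r_t\ge0$ and a centered random vector $\tilde z_t$, with $\tilde z_t$ independent of $\mathcal F_{t-\ell_t-1}$, such that
$$|\nabla F(x_t)-\tilde z_t|+|u_t-\tilde z_t|\le C\chi_t/\beta_t+r_t,\qquad\|r_t\|_2\lesssim\delta_t,\tag{B.1}$$
$$\|\tilde z_t\|_4\lesssim\sqrt{\beta_t},\qquad\mathbb E|v^T\tilde z_t|\ge c\sqrt{\beta_t}\,|v|\quad\text{for all }v\in\mathbb R^d.\tag{B.2}$$

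*Proof.* **Step 1: a linear recursion.** Let $\zeta_i=-K(B^\star,\mathbf S_i)\nabla f(x^\star;\xi_i)$. These vectors are i.i.d. and centered, with finite fourth moment. By Jensen's inequality, their covariance satisfies
$$\Lambda(\theta^\star)\succeq A^\star(B^\star)^{-1}\Sigma^\star(B^\star)^{-1}A^\star\succ0.$$
By (A.1) and Lemma A.2,
$$|\Delta_i-\zeta_i|\le C\big(|e_i|+|B_i-B^\star||\nabla f(x^\star;\xi_i)|\big),\qquad|\mathbb E_i\Delta_i+A^\star e_i|\le C|e_i|\big(|e_i|+|B_i-B^\star|\big).$$
Define
$$M_i=\Delta_i-\zeta_i-\mathbb E_i\Delta_i,\qquad R_i=\mathbb E_i\Delta_i+A^\star e_i+\frac{\bar\alpha_i-\beta_i}{\beta_i}(\Delta_i-\zeta_i).$$
The $M_i$ are martingale differences. Lemma A.4 gives $\|M_i\|_2\lesssim\sqrt{\beta_i}$ and $\|R_i\|_2\lesssim\beta_i+\chi_i/\sqrt{\beta_i}\lesssim\beta_i$. The update (4) becomes
$$e_{i+1}=(I-\beta_iA^\star)e_i+\beta_i\zeta_i+\beta_i(M_i+R_i)+(\bar\alpha_i-\beta_i)\zeta_i.\tag{B.3}$$

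Fix $t_0\ge1$ with $\beta_{t_0}\le1/2$. For $t_0\le i\le t$, put
$$\Phi_{i,t}=\prod_{j=i}^{t-1}(I-\beta_jA^\star),\qquad\pi_{i,t}=\prod_{j=i}^{t-1}\big(1-\tfrac34\beta_j\big).$$
Then $\|\Phi_{i,t}\|\le\pi_{i,t}\le1$. By Lemma A.1(a), for each $p\ge0$,
$$\pi_{t_0,t}+\sum_{i=t_0}^{t-1}\pi_{i+1,t}\,\beta_i\,i^{-p}\lesssim t^{-p}.\tag{B.4}$$
Let $z_t=\sum_{i=t_0}^{t-1}\Phi_{i+1,t}\beta_i\zeta_i$. Burkholder's inequality and (B.4) give $\|z_t\|_4\lesssim\sqrt{\beta_t}$.

**Step 2: the remainder.** Unroll (B.3) from $t_0$. By (B.4), the terms in $e_{t_0}$, $M_i$ and $R_i$ each contribute $O(\beta_t)$ in $L^2$; for the $M_i$ we use orthogonality.

The stepsize term has norm at most $\sum_{i=t_0}^{t-1}\pi_{i+1,t}\chi_i|\zeta_i|$. This is a sum of independent variables. By (B.4), its mean is $O(\chi_t/\beta_t)$ and its variance is $O(\chi_t^2/\beta_t)=O(\beta_t^2)$. Therefore
$$|e_t-z_t|\le C\chi_t/\beta_t+r_t',\qquad\|r_t'\|_2\lesssim\beta_t.\tag{B.5}$$

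For $i\le j$ we have $\mathbb E[z_j^Tz_i]=\mathbb E[z_i^T\Phi_{i,j}z_i]\le C\pi_{i,j}\beta_i$. So (B.4) gives $\mathbb E|\sum_{i=t_0}^tz_i|^2\lesssim t$. Averaging (B.5), and using $\beta<1$ and $\chi-\beta<1$, we obtain
$$|\bar x_t-x^\star|\le C\chi_t/\beta_t+r_t'',\qquad\|r_t''\|_2\lesssim\delta_t.\tag{B.6}$$

**Step 3: truncation.** With $s=t-\ell_t$, define
$$\tilde z_t=B^\star\sum_{i=s}^{t-1}\Phi_{i+1,t}\beta_i\zeta_i=B^\star(z_t-\Phi_{s,t}z_s).$$
This vector is centered and independent of $\mathcal F_{s-1}$. We have $\|\Phi_{s,t}\|\le\exp(-3\ell_t\beta_t/4)\le t^{-3/4}$. Also,
$$|\nabla F(x_t)-B^\star e_t|\le C|e_t|^2,\qquad u_t-B^\star e_t=(B_t-B^\star)e_t-B_t(\bar x_t-x^\star).$$
Together with (B.5), (B.6) and Lemma A.4, these facts prove (B.1).

The bound on $\|\tilde z_t\|_4$ follows as for $z_t$. For the last $\lfloor1/\beta_t\rfloor$ indices $i$ and large $t$, we have $\beta_t\le\beta_i\le2\beta_t$ and
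$$\Phi_{i+1,t}\succeq\big(1-\tfrac52\beta_t\big)^{1/\beta_t}I\succeq cI.$$
Since $\Lambda(\theta^\star)\succ0$, these indices alone give $\mathbb E(v^T\tilde z_t)^2\ge c\beta_t|v|^2$. Hölder's inequality $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2$, applied to $Y=v^T\tilde z_t$, completes (B.2). ∎

### B.2 Proof of Lemma 4.1

**Part 1: a drift inequality.** For $L\in(0,\infty]$, let $\phi_L$ be the Huber function
$$\phi_L(G)=\begin{cases}|G|^2/2,&|G|\le L,\\L|G|-L^2/2,&|G|>L.\end{cases}$$
Its gradient is the projection onto the ball of radius $L$, so it is 1-Lipschitz. Put $\lambda_t=\nabla\phi_L(G_t)$, which is a positive multiple of $G_t$. Since $w_t$ and $\lambda_t$ are $\mathcal F_{t-1}$-measurable and $\mathbb E|\bar g_t|^2\le C$,
$$\mathbb E\phi_L(G_{t+1})\le\mathbb E\phi_L(G_t)+\mathbb E[w_t\lambda_t^T\nabla F(x_t)]+C.\tag{B.7}$$

Let $q_t(a)=a-\varepsilon_t|a|$, a 2-Lipschitz function. The rule (9) gives $w_t\lambda_t^Tu_t=q_t(\lambda_t^Tu_t)$. With $s=t-\ell_t$, (B.1) therefore yields
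$$w_t\lambda_t^T\nabla F(x_t)\le q_t(\lambda_s^T\tilde z_t)+2|G_t-G_s||\tilde z_t|+4|\lambda_t|(C\chi_t/\beta_t+r_t).\tag{B.8}$$

Splitting each $w_i\bar g_i$ into its conditional mean and a martingale difference gives
$$\|G_t-G_s\|_2\lesssim\ell_t\sqrt{\beta_t}+\sqrt{\ell_t}\lesssim\beta_t^{-1/2}\log t.$$
So the middle term of (B.8) has expectation $O(\log t)$.

The vector $\lambda_s$ is $\mathcal F_{s-1}$-measurable, hence independent of the centered vector $\tilde z_t$. By (B.2) and the last display,
$$\mathbb E\,q_t(\lambda_s^T\tilde z_t)=-\varepsilon_t\mathbb E|\lambda_s^T\tilde z_t|\le-c\varepsilon_t\sqrt{\beta_t}\,\mathbb E|\lambda_s|\le-c\varepsilon_t\sqrt{\beta_t}\,\mathbb E|\lambda_t|+C\log t.$$
Because $\chi>1.5\beta$, we have $\chi_t/\beta_t=o(\varepsilon_t\sqrt{\beta_t})$. The negative term therefore absorbs the stepsize term in (B.8). Substituting into (B.7), we find $t_1,c,C$, all independent of $L$, such that for $t\ge t_1$,
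$$\mathbb E\phi_L(G_{t+1})\le\mathbb E\phi_L(G_t)-c\varepsilon_t\sqrt{\beta_t}\,\mathbb E|\lambda_t|+C\log t+C\delta_t\|\lambda_t\|_2.\tag{B.9}$$

**Part 2: growth over an interval.** Let $t_1\le j<t$ and take $L=\sqrt{(t-j)\log t}$. Sum (B.9) from $j$ to $t-1$ and drop the negative terms. Using $|\lambda_i|\le L$ and $L|G|-L^2/2\le\phi_L(G)\le L|G|$, we get
$$\mathbb E|G_t|\le\mathbb E|G_j|+C\sqrt{(t-j)\log t}+C\sum_{i=j}^{t-1}\delta_i.\tag{B.10}$$
If $\beta<1/2$, the choice $j=t_1$ gives $\mathbb E|G_t|\lesssim t\beta_t$, which proves the lemma in this case.

**Part 3: the case $\beta\ge1/2$.** Now $\delta_t\lesssim t^{-1/2}$. Take $L=\infty$, so that $\lambda_t=G_t$, and let $v_t=\max_{i\le t}\mathbb E|G_i|^2$. Summing (B.9) gives $v_t\le Ct\log t+C\sqrt{tv_t}$, hence $v_t\lesssim t\log t$. Summing again, this time keeping the negative terms, gives
$$\sum_{i=t_1}^{t-1}\varepsilon_i\sqrt{\beta_i}\;\mathbb E|G_i|\lesssim t\log t.$$
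Let $n=\lceil t^{(2+\beta)/3}\rceil=o(t)$. By the last display, some deterministic $j\in[t-n,t-1]$ satisfies
$$\mathbb E|G_j|\lesssim\frac{t\log t}{n\,\varepsilon_t\sqrt{\beta_t}}\lesssim t^{(2+\beta)/6}\log^2t.$$
Apply (B.10) with this $j$. Its other two terms are $O(\sqrt{n\log t}+n/\sqrt t)=O(t^{(2+\beta)/6}\log t)$. ∎

### B.3 Analysis of the probing recursion

Let $X_t=\hat\Xi_t-\Xi^\star$ and $\mathcal L_t=\mathcal L_{\hat B_t}$. For $\theta=(B,\Sigma)$, define
$$b(\theta)=\Lambda(\theta)-\mathcal L_B\Xi^\star=\mathcal L_B\{\Psi(\theta)-\Psi(\theta^\star)\}.$$
The map $b$ is affine in $\Sigma$. By Lemma A.2, its coefficients have two bounded derivatives in $B\in\mathcal B$. Moreover, $b(\theta^\star)=0$ and $Db(\theta^\star)=\mathcal L^\star D\Psi(\theta^\star)$. Thus, for all $B\in\mathcal B$ and symmetric $\Sigma$,
$$|b(\theta)|\le C|\theta-\theta^\star|,\qquad|b(\theta)-\mathcal L^\star D\Psi(\theta^\star)(\theta-\theta^\star)|\le C|\theta-\theta^\star|^2,\qquad\|\mathcal L_B-\mathcal L^\star\|\le C|B-B^\star|.\tag{B.11}$$

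Let $N_t$ be the average of the probes minus its conditional mean. Each probe satisfies $|Q|\le C(|\hat\Sigma_t|+|\hat\Xi_t|)$, and the probes are conditionally independent. So (12) reads
$$X_{t+1}=(I-\eta_t\mathcal L_t)X_t+\eta_tb(\hat\theta_t)+\eta_tN_t,\tag{B.12}$$
with $\mathbb E_tN_t=0$ and $\mathbb E_t|N_t|^2\le C(1+|\hat\Sigma_t|^2+|X_t|^2)/k_t^2$.

By Lemma A.4, $\mathcal L^\star\succeq\mu I$ with $\mu=9/16$, and $\liminf\mu t\eta_t\ge9/8>1$. Lemma A.1(b) therefore applies with $a_t=\eta_t$ and $\mathcal L=\mathcal L^\star$, for every $p\le1/2$.

**Lemma B.2.** Suppose Assumptions 3.1–3.3 hold. Let $\hat\theta_t\in L^2$ be $\mathcal F_{t-1}$-measurable and satisfy (A.3) for some $p\in(0,1/2]$. Then $\|\eta_tN_t\|_2\lesssim1/t$ and $\|X_t\|_{4/3}\lesssim t^{-p}$.

*Proof.* By Lemma A.2, $\|I-\eta_t\mathcal L_t\|\le1-c\eta_t$ for large $t$. Hence (B.12) gives
$$\|X_{t+1}\|_2^2\le\big\{(1-c\eta_t)\|X_t\|_2+C\eta_t\big\}^2+C\eta_t^2(1+\|X_t\|_2^2)\le(1-c\eta_t/2)\|X_t\|_2^2+C\eta_t.$$
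So $\|X_t\|_2$ is bounded, and $\|\eta_tN_t\|_2\lesssim\eta_t/k_t\lesssim1/t$.

Now rewrite (B.12) as
$$X_{t+1}=(I-\eta_t\mathcal L^\star)X_t+\eta_t\big\{b(\hat\theta_t)-(\mathcal L_t-\mathcal L^\star)X_t\big\}+\eta_tN_t.\tag{B.13}$$
By (B.11) and Hölder's inequality, the term in braces has $L^{4/3}$ norm at most
$$C\|\hat\theta_t-\theta^\star\|_2+C\|\hat B_t-B^\star\|_4\|X_t\|_2\lesssim t^{-p}.$$
Also $\eta_t^{-1/2}\|\eta_tN_t\|_2\lesssim t^{-1/2}$. Lemma A.1(b) with $q=4/3$ finishes the proof. ∎

### B.4 Proof of Theorem 4.2

**Part 1: proof of (a).** By Lemmas A.3 and A.4, the averages (8) satisfy (A.3) with $p=\beta/2$. Lemma B.2 gives $\|X_t\|_{4/3}\lesssim\sqrt{\beta_t}$, which proves (a).

**Part 2: expansion of $\hat\theta_t$.** Suppose now that Assumption 3.4 holds. We claim that
$$\Big\|\hat\theta_t-\theta^\star-\frac1t\sum_{i<t}m(x^\star;\xi_i)\Big\|_1\le C\beta_t^{(1+\nu)/2}+o(t^{-1/2}).\tag{B.14}$$
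Let $d_i=w_im(x_i;\xi_i)-m(x^\star;\xi_i)$. We have $\mathbb E\,m(x^\star;\xi)=0$. Combining (5) for $|e_i|\le1$ with (A.1) and (A.2) gives
$$|\mathbb E_id_i|\le C(|e_i|^{1+\nu}+|e_i|^2).$$
Hence $\sum_{i<t}\|\mathbb E_id_i\|_1\lesssim t\beta_t^{(1+\nu)/2}$.

Next we show that $\|d_i\|_2\to0$. The difference $\nabla^2f(x_i;\xi_i)-\nabla^2f(x^\star;\xi_i)$ is bounded. It tends to zero in $L^2$ by continuity and dominated convergence, since $x_i\to x^\star$ in probability and $\xi_i$ is independent of $x_i$. The remaining parts of $m(x_i;\xi_i)-m(x^\star;\xi_i)$ tend to zero in $L^2$ by (A.1), (A.2) and Lemma A.4. Finally, $|w_i-1|\le\varepsilon_i\to0$.

By orthogonality, it follows that $\|\sum_{i<t}(d_i-\mathbb E_id_i)\|_2=o(\sqrt t)$. For (b), the uniform bound $\|d_i\|_2\le C$ is enough at this point.

Since $(2+\beta)/6<1/2$, Lemma 4.1 gives $\|G_t\|_1\le Ct\beta_t+o(\sqrt t)$. The identity (10) now shows that
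$$\Big\|W_t(\hat\theta_t-\theta^\star)-\sum_{i<t}m(x^\star;\xi_i)\Big\|_1\le Ct\beta_t^{(1+\nu)/2}+o(\sqrt t).$$
We have $W_t\ge t/2$ and $|W_t/t-1|\le t^{-1}\sum_{i<t}\varepsilon_i\to0$. The i.i.d. sum is $O(\sqrt t)$ in $L^2$. Dividing by $W_t$ proves (B.14).

**Part 3: proof of (b) and (c).** Let $U_t=t^{-1}\sum_{i<t}\psi(\xi_i)$ and $D_t=X_t-U_t$. Subtract the recursion $U_{t+1}=U_t+\{\psi(\xi_t)-U_t\}/(t+1)$ from (B.13). This gives
$$D_{t+1}=(I-\eta_t\mathcal L^\star)D_t+\eta_t\tilde R_t+\tilde M_t,$$
where
$$\tilde R_t=\{b(\hat\theta_t)-\mathcal L^\star U_t\}-(\mathcal L_t-\mathcal L^\star)X_t+\frac{U_t}{(t+1)\eta_t},\qquad\tilde M_t=\eta_tN_t-\frac{\psi(\xi_t)}{t+1}.$$
We bound the three terms of $\tilde R_t$ in $L^1$.

- The first is at most $C\beta_t^{(1+\nu)/2}+o(t^{-1/2})$, by (B.11), (B.14) and $\|\hat\theta_t-\theta^\star\|_2^2\lesssim\beta_t$.
- The second is at most $C\|\hat B_t-B^\star\|_4\|X_t\|_{4/3}\lesssim\beta_t$, by Part 1.
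- The third is $O(k_t^{-1}t^{-1/2})$.

The $\tilde M_t$ are martingale differences, and $\|\tilde M_t\|_2\lesssim1/t$ by Lemma B.2. Altogether,
$$\|\tilde R_t\|_1+\eta_t^{-1/2}\|\tilde M_t\|_2\le C\beta_t^{(1+\nu)/2}+\frac{C}{\sqrt{k_tt}}+o(t^{-1/2}).\tag{B.15}$$
Apply Lemma A.1(b) with $q=1$ and $p=\min\{1,(1+\nu)\beta\}/2$. It gives $\|D_t\|_1\lesssim t^{-p}$. Since $\|U_t\|_2\lesssim t^{-1/2}$, this proves (b).

Under the conditions of (c), the right side of (B.15) is $o(t^{-1/2})$. Hence $\|D_t\|_1=o(t^{-1/2})$, which is the stated expansion. The central limit theorem gives $\sqrt t\,U_t\xrightarrow{d}Z$. This sequence is bounded in $L^2$, so the expected norms converge as well. ∎

### B.5 Proof of Theorem 4.3

Let $V_t=|y_t-x^\star|^2$ and $a_t=1/\{\gamma_H(t+1)\}$. Then
$$V_{t+1}=V_t-2a_t(y_t-x^\star)^T\nabla f(y_t;\xi_t)+a_t^2|\nabla f(y_t;\xi_t)|^2.$$
We have $(y_t-x^\star)^T\nabla F(y_t)\ge\gamma_HV_t$ and $\mathbb E_t|\nabla f(y_t;\xi_t)|^4\le C(1+V_t^2)$. Squaring and applying Young's inequality gives, for large $t$,
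$$\mathbb E_tV_{t+1}^2\le(1-4\gamma_Ha_t)V_t^2+Ca_t^2(V_t+V_t^2)+Ca_t^4\le(1-3\gamma_Ha_t)V_t^2+Ca_t^3.$$
Since $3\gamma_Hta_t\to3>2$, Lemma A.1(a) yields $\|y_t-x^\star\|_4\lesssim t^{-1/2}$. Lemmas A.3 and B.2 with $p=1/2$ complete the proof. ∎

## Appendix C: Proofs of Section 4.3

### C.1 Proof of Theorem 4.5

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) in the following form. Suppose a finite-dimensional functional is pathwise differentiable at $\mathcal P$ relative to a linear space of scores, with efficient influence function $\psi$. Then the inequality in Theorem 4.5 holds for any norm, with $Z\sim\mathcal N(0,\operatorname{Cov}\psi)$. Randomized estimators are covered by appending an independent uniform variable to each sample.

The path $d\mathcal P_a=(1+a\kappa)\,d\mathcal P$ has score $\kappa$. Bounded centered functions form a linear space that is dense among the centered functions in $L^2(\mathcal P)$. It therefore suffices to show that the derivative of $\Xi^\star(\mathcal P_a)$ at $a=0$ equals $\mathbb E[\kappa\psi]$.

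Let $x_a$ minimize the objective under $\mathcal P_a$. That objective is $\gamma_H$-strongly convex, and its gradient at $x^\star$ is $O(a)$. So $x_a-x^\star=O(a)$. The optimality condition $\nabla F(x_a)+a\,\mathbb E[\kappa\nabla f(x_a;\xi)]=0$ and (A.1) then give
$$x_a-x^\star=-a(B^\star)^{-1}\mathbb E[\kappa\nabla f(x^\star;\xi)]+O(a^2).$$
By (5) and dominated convergence,
$$\mathbb E_{\mathcal P_a}T(x_a;\xi)=\theta(x_a)+a\,\mathbb E[\kappa\,T(x_a;\xi)]=\theta^\star+a\,\mathbb E[\kappa\,m(x^\star;\xi)]+o(a).$$
The chain rule for $\Psi$ gives the required derivative.

In the Gaussian example, $\theta(x)=(I,I+xx^T)$, so $J=0$ and $\psi(\xi)=\Psi(I,\xi\xi^T)-\Psi(I,I)$. The map $\xi\mapsto\Psi(I,\xi\xi^T)$ is homogeneous quadratic with nonzero mean, so it is not constant. Hence $\mathbb E\|Z\|>0$. ∎

### C.2 Proof of Theorem 4.6

We use Le Cam's two-point method, with two problems that differ only in a small ball that the iterates seldom visit.

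**Part 1: the two problems.** Let $\xi=(Y,\omega)$, where $\omega\sim\mathcal N(0,I)$ and $Y$ is an independent symmetric matrix. The entries of $Y$ on and above the diagonal are independent, with density $4d\cos^2(2\pi d\,a)$ on $|a|\le1/(4d)$. Thus $\mathbb EY=0$ and $\|Y\|\le1/4$.

Fix a smooth function $\varrho$ supported in the unit ball, with $\varrho(x)=|x|^2/2$ for $|x|\le1/2$. For small $h>0$ and $j\in\{0,1\}$, set
$$f_j(x;\xi)=\tfrac12x^T(I+Y)x+\omega^Tx+j\,h^{3+\nu}\varrho(x/h).$$
The sample Hessians lie in $\mathcal B$, and the third derivatives are bounded uniformly in $h$. Both problems have $x^\star=0$ and $\Sigma^\star=I$, while $B^\star=(1+jh^{1+\nu})I$.

The Hessian component of $\theta(x)-\theta(0)$ vanishes for $|x|\le h/2$ and is $O(h^{1+\nu})$ elsewhere. The other component is $O(|x|^2)$. So (5) holds with $J=0$, uniformly in $h$, and all the required assumptions are satisfied.

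By (3), $K(aB,\mathbf S)=K(B,\mathbf S)/a$ for $a>0$. Hence $\Psi(aI,I)=a^{-2}\Psi(I,I)$, and the two targets satisfy
$$\|\Xi_1^\star-\Xi_0^\star\|\ge ch^{1+\nu}.\tag{C.1}$$

**Part 2: the number of visits.** Let $\mathbb P_j$ be the law of the observations under problem $j$, and let $N=\#\{i<t:|x_i|\le h\}$. Under problem 0,
$$x_{i+1}=(I-\beta_iK_i\bar H_i)x_i-\beta_iK_i\omega_i,$$
and $K_i,\bar H_i$ depend only on the matrices $Y_k$ and the sketches. Conditionally on these, $x_i$ is Gaussian with covariance
$$V_i=\sum_{k<i}\beta_k^2\,\Gamma_kK_kK_k^T\Gamma_k^T,\qquad\Gamma_k=\prod_{l=k+1}^{i-1}(I-\beta_lK_l\bar H_l).$$
We have $\|K_k\|\le4$. By Jensen's inequality and Lemma A.2,
$$\mathbb E_k[K_kK_k^T]\succeq A(B_k)B_k^{-2}A(B_k)\succeq I/8.$$

Let $\ell=\lfloor a/\beta_i\rfloor$ for a small constant $a>0$. For large $i$ and $i-\ell\le k<i$, we have $\|\Gamma_k-I\|\le e^{16a}-1$. We may therefore fix $a$ so that
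$$\|\Gamma_kK_kK_k^T\Gamma_k^T-K_kK_k^T\|\le1/32.$$
Apply the Azuma–Hoeffding inequality to each entry. It shows that $\sum_{k=i-\ell}^{i-1}K_kK_k^T\succeq\ell I/16$ outside an event of probability at most $Ce^{-c\ell}$. Outside that event, $V_i\succeq\beta_i^2\ell I/32\succeq c\beta_iI$. Bounding the Gaussian density gives
$$\mathbb P_0(|x_i|\le h)\le Ch^d\beta_i^{-d/2}+Ce^{-c/\beta_i}.$$
Summing over $i$, we obtain
$$\mathbb E_{\mathbb P_0}N\le C\big(1+th^d\beta_t^{-d/2}\big).\tag{C.2}$$

**Part 3: testing.** At a point $x$ with $|x|>h$, the two problems give the same response $(\bar g,\bar H)$.

For $|x|\le h$, the response is equivalent to $(\bar H-I,\;\bar g-\bar Hx)$. This equals $(Y,\omega)$ under problem 0, and $(Y,\omega)$ plus a deterministic shift of size $O(h^{1+\nu})$ under problem 1. The square root of the density of $(Y,\omega)$ has a square-integrable weak gradient. So the Hellinger affinity of the two responses is at least $1-Ch^{2+2\nu}$.

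Let $n=\lceil4\,\mathbb E_{\mathbb P_0}N\rceil$, so that $\mathbb P_0(N>n)\le1/4$. Let $\mathbb P'$ be the law obtained by using problem 1 at the first $n$ visits to the ball, and problem 0 at all other steps. Then $\mathbb P'$ and $\mathbb P_1$ agree on the event $\{N\le n\}$.

Along any path, the conditional laws under $\mathbb P_0$ and $\mathbb P'$ differ at no more than $n$ steps. Integrating backward in time therefore gives
$$\int\sqrt{d\mathbb P_0\,d\mathbb P'}\ge(1-Ch^{2+2\nu})^n\ge1-Cnh^{2+2\nu}.$$
Take $h=c_0(\beta_t^{d/2}/t)^{1/(2+2\nu+d)}$. By (C.2), the right side is at least $0.97$ for small $c_0$ and large $t$. The total variation distance between $\mathbb P_0$ and $\mathbb P'$ is then at most $\sqrt{1-0.97^2}<1/4$. Consequently,
$$\int\min(d\mathbb P_0,d\mathbb P_1)\ge\int_{\{N\le n\}}\min(d\mathbb P_0,d\mathbb P')\ge\frac34-\frac14=\frac12.$$
By the triangle inequality, the two risks of any passive estimator sum to at least $\frac12\|\Xi_1^\star-\Xi_0^\star\|$. The result follows from (C.1) and $h^{1+\nu}\asymp t^{-p_d}$. ∎
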